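\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{Competing with the Optimal Partition in\\ $\mathcal{H}_\infty$ Model Reduction of RC Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how closely an efficient method can approach the best interface-preserving clustering of an RC network with grounded capacitors and collocated inputs and outputs. Suppose that some partition into $r$ cells has relative $\Hinf$ error at most $\eps$. In time polynomial in the input size and $1/\eps$, we compute an RC network with positive elements, the same interface nodes, $O(r\log 2\kappa)$ states, and relative error $O(\eps^{1/3}\log^2(\kappa r/\eps))$. Here $\kappa$ is the ratio of the extreme time constants; the constants do not depend on the size, topology, or number of ports. The model is not a partition projection, since it joins each cluster through resistors. For partition projections we prove two barriers, both with one port. With connected cells, it is NP-hard to distinguish an error near $0$ with three cells from an error near $1$ with $n^{1-\delta}$ cells, where $n$ is the original order. With arbitrary cells, attaining any fixed power greater than $1/2$ of the optimal error is NP-hard.
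\end{abstract}

\section{Introduction}

Balanced truncation is trusted because its error is bounded by Hankel singular values, which also limit every competing model \cite{glover}. When the reduced model must remain a thermal or electrical network, this comparison loses its force. The Hankel bound may be far below the error of every clustered model, and the relevant competitor is then the best clustering.

The clustering literature gives error bounds for a chosen partition \cite{ishizaki,monshizadeh,jongsma}, heuristics for choosing it \cite{mlinaric,dissimilarity}, and methods for tuning its edge weights \cite{weights}; see the survey \cite{survey}. Other guarantees concern different problems. Kron reduction \cite{kron} and the reweighted minors of \cite{lischild} control the dc response. The compression of reversible chains in \cite{fornace} approximates the whole semigroup and has no ports. Unstructured scalar $\Hinf$ approximation was recently shown to be NP-hard \cite{ghane}. We know of no earlier polynomial-time network reduction whose $\Hinf$ error is bounded in terms of that of the optimal partition.

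Our starting point is the work of Leiter and Zelazo \cite{lz}, who seek the best partition in which every actuated or measured node is a singleton. They propose greedy edge contraction and point out that no approximation ratio is available for it. Their a posteriori Hankel factor is at least $277$ on a chip thermal model. We show that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time contraction method has a useful guarantee, and that a different kind of RC model does have one.

There are four contributions. (i)~We assign to each node a local rate that satisfies a Hardy inequality. Placing a resistor, sized by this rate, in series with each capacitor changes the response only slightly and makes the capacitors safe to merge. (ii)~We give a convex program that bounds the error of all $r$-cell partitions from below, and round it with a logarithmic loss that is uniform over input directions and frequencies. (iii)~Combining these, we obtain an algorithm whose error is the cube root of the optimal partition error, up to logarithmic factors in error and order. (iv)~We prove hardness of approximation for contractions and for arbitrary partitions.

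Section~\ref{sec.problem} states the problem and the main theorem. Section~\ref{sec.hub} analyzes the reduced networks, Section~\ref{sec.select} selects their clusters, and Section~\ref{sec.hard} treats hardness. Open questions are collected in Section~\ref{sec.conclusion}.

\paragraph*{Notations}
The symbols $\succeq$ and $\geq$ denote the semidefinite and entrywise orders, $\|\cdot\|_2$ is the Euclidean or spectral norm, and $\one$ is the all-ones vector. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$. Throughout, $u$ is a real unit input vector.

\section{Model Reduction and Problem Formulation}\label{sec.problem}

\subsection{RC Networks and Partitions}

An \emph{RC network} has $n$ nodes, divided into $k$ interface nodes $\I$ and interior nodes $\N$, and dynamics
\[
C\dot x=-Gx+Su,\qquad y=S^Tx .
\]
The matrix $C$ is diagonal with entries $c_v>0$, and $S\in\R^{n\times k}$ selects $\I$. The matrix $G=G^T\succ0$ is a grounded Laplacian: $G_{vw}\leq0$ for $v\neq w$, and $G\one\geq0$. This is the model class of the case study in \cite{lz}. Set
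\[
X(s)=(G+sC)^{-1}S,\qquad Z(s)=S^TX(s).
\]
Then $\|Z\|_\infty=\|Z(0)\|_2$. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $C^{-1}G$.

\begin{definition}[Admissible partition]
A partition $\pi$ of the nodes is \emph{admissible} if every interface node is a singleton cell. It is a \emph{contraction} if, in addition, every cell is connected in the graph of $G$.
\end{definition}

If $M$ is the characteristic matrix of $\pi$, the quotient network $(M^TGM,M^TCM,M^TS)$ is the capacitance-weighted partition projection of \cite{lz}. Denote its transfer matrix by $Z_\pi$, and define
\[
J(\pi)=\frac{\|Z-Z_\pi\|_\infty}{\|Z\|_\infty},\qquad J_r^\star=\min_{|\pi|\leq r}J(\pi),
\]
where $k<r\leq n$ and $\pi$ ranges over admissible partitions.

\subsection{The Approximation Problem}

\begin{prob}[Competing with the optimal partition]
Given an RC network and $r$, efficiently compute an RC network with the same interface, of order comparable to $r$, whose error is small whenever $J_r^\star$ is small.
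\end{prob}

\begin{thm}[Cube-root guarantee]\label{thm:main}
There is a deterministic algorithm that takes an RC network with rational data, an order $r$, and a tolerance $0<\eps\leq1/64$, and runs in time polynomial in the input size and $1/\eps$. It either correctly reports that $J_r^\star>\eps$, or returns an RC network with the same interface nodes, the same total capacitance, and $O(r\log2\kappa)$ states, whose transfer matrix $\widetilde Z$ satisfies
\[
\frac{\|Z-\widetilde Z\|_\infty}{\|Z\|_\infty}\lesssim\eps^{1/3}\log^2\frac{\kappa r}{\eps}.
\]
\end{thm}

The proof is completed in Section~\ref{sec.select}. The next example shows why grouping nodes with similar responses and then projecting is not enough.

\begin{example}
Take a path of $n$ unit resistors from one port to ground, so that $Z(0)=n$. Cutting it into $r$ equal intervals approximates the dc potential to relative accuracy $O(1/r)$. However, a potential that is constant on $r$ cells and falls from $1$ to $0$ has energy at least $1/r$. Hence $J(\pi)\geq1-r/n$ for every $r$-cell partition. Short-circuiting a cell removes its resistance.
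\end{example}

\emph{Normalization.} In Sections~\ref{sec.hub} and~\ref{sec.select} we scale $G$ and $C$ by powers of two so that
\begin{equation}\label{eq:norm}
\tfrac12\leq\|Z(0)\|_2\leq1,\qquad C\preceq G\preceq2^{\ell-1}C,
\end{equation}
with an integer $1\leq\ell\lesssim\log2\kappa$. Relative errors are unchanged. We round $\eps$ up to a power of $1/64$ and put
\[
\eta=\eps^{1/3},\qquad t=\ln(1/\eps).
\]

\section{Structure and Analysis of Hub Networks}\label{sec.hub}

\subsection{Projection Estimates}

We first record standard Galerkin estimates, allowing $C\succeq0$ to be singular. For $\omega\geq0$ let $\|f\|_\omega^2=f^*(G+\omega C)f$, with associated distance $\dist_\omega$. If $\U$ is the complex span of a real basis matrix $M$, let
\[
x_\U=M\big(M^T(G+sC)M\big)^{-1}M^TSu
\]
and $Z_\U(s)u=S^Tx_\U$.

\begin{lem}[Galerkin estimates]\label{lem:gal}
Let $\|Z(0)\|_2\leq1$, $s=\omega e^{j\theta}$ with $|\theta|<\pi$, and $x=X(s)u$.
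\begin{enumerate}
\item[(i)] $|f^*(G+sC)f|\geq\cos(\theta/2)\|f\|_\omega^2$ for all $f$.
\item[(ii)] Both $\|x_\U\|_\omega$ and $|u^TZ_\U(s)u|$ are at most $\sec(\theta/2)$.
\item[(iii)] With $e=x-x_\U$, we have $u^T(Z-Z_\U)u=e^T(G+sC)e$. If $\operatorname{Re}s\geq0$, its modulus is at most $2\dist_\omega(x,\U)^2$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), multiply by $e^{-j\theta/2}$ and take real parts. Part (ii) follows from
\[
\cos(\theta/2)\|x_\U\|_\omega^2\leq|x_\U^*Su|\leq\|x_\U\|_0\leq\|x_\U\|_\omega .
\]
The orthogonality $M^T(G+sC)e=0$ gives the identity in (iii). It also gives $e^*(G+sC)e=(x-f)^*(G+sC)e$ for every $f\in\U$, so $\|e\|_\omega\leq\sqrt2\,\dist_\omega(x,\U)$ by (i).
\end{proof}

\subsection{Local Rates}

Drive each port from a voltage source through a resistance $\eps$. The node responses are
\[
H(s)=\eps^{-1}(G_\eps+sC)^{-1}S,\qquad G_\eps=G+\eps^{-1}SS^T .
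\]
This is the Laplace transform of an entrywise nonnegative impulse response. Thus $H(\sigma)\geq0$ is nonincreasing in $\sigma>0$, and $|H_{vi}(s)|\leq H_{vi}(\operatorname{Re}s)$ for $\operatorname{Re}s>0$. Put $h(\sigma)=H(\sigma)\one$. Since
\begin{equation}\label{eq:super}
(G_\eps+\sigma C)(\one-h(\sigma))=G\one+\sigma C\one>0,
\end{equation}
we have $0\leq h_v(\sigma)<1$.

\begin{definition}[Local rate]\label{def:rate}
For $v\in\N$, let $W_v$ be the least element of $\{1,2,4,\ldots,2^{\ell-1}\}$ such that $W_v\geq2^ih_v(2^i)$ for $i=0,\ldots,\ell-1$.
\end{definition}

The rates are small enough to be controlled by the energy, and large enough to carry the capacitor currents.

\begin{lem}[Rate inequalities]\label{lem:rate}
For every $f\in\R^n$,
\begin{equation}\label{eq:hardy}
\sum_{v\in\N}c_vW_vf_v^2\leq2\ell\,f^TG_\eps f .
\end{equation}
If $\sigma=\operatorname{Re}s>0$ and $x=X(s)u$, then
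\begin{equation}\label{eq:current}
\sum_{v\in\N}\frac{c_v|x_v|^2}{W_v}\leq\frac4{\sigma^2}.
\end{equation}
\end{lem}
\begin{proof}
We use the classical ground-state identity: for symmetric $A$ and $\psi>0$,
\begin{align}
f^TAf={}&\sum_v\frac{(A\psi)_v}{\psi_v}f_v^2\nonumber\\
&-\sum_{v<w}A_{vw}\psi_v\psi_w\Big(\frac{f_v}{\psi_v}-\frac{f_w}{\psi_w}\Big)^2.\label{eq:ground}
\end{align}
Take $A=G_\eps$ and $\psi=\one-h(\sigma)\leq\one$. By \eqref{eq:super}, $G_\eps\psi\geq\sigma Ch(\sigma)$, so
\[
f^TG_\eps f\geq\sum_vc_v\,\sigma h_v(\sigma)f_v^2 .
\]
Now \eqref{eq:hardy} follows from $C\preceq G_\eps$ and $W_v\leq1+2\sum_{i=1}^{\ell-1}2^ih_v(2^i)$.

Next we claim that $\sigma h_v(\sigma)\leq2W_v$ for all $\sigma>0$ and $v\in\N$. For $\sigma\leq\bar\sigma:=2^{\ell-1}$ this follows from $h_v\leq1$ and monotonicity. For larger $\sigma$, observe that
\[
(G_{vv}+\sigma c_v)h_v(\sigma)=-\sum_{w\neq v}G_{vw}h_w(\sigma)
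\]
is nonincreasing. As $G_{vv}\leq\bar\sigma c_v$, we get $\sigma h_v(\sigma)\leq2\bar\sigma h_v(\bar\sigma)\leq2W_v$.

To prove \eqref{eq:current}, write $x=H(s)p$ with $p=\eps u+S^Tx$. Cauchy--Schwarz and the claim give
\begin{equation}\label{eq:point}
|x_v|^2\leq\frac{2W_v}{\sigma}\sum_iH_{vi}(\sigma)|p_i|^2 .
\end{equation}
The admittance $Y=\eps^{-1}(I-S^TH(\sigma))$ is symmetric and has nonpositive off-diagonal entries. Moreover $SY=(G+\sigma C)H(\sigma)$, so $\one^TY\geq\sigma\one^TCH(\sigma)$. Consequently
\begin{align*}
\sigma\sum_{v,i}c_v&H_{vi}(\sigma)|p_i|^2\leq\sum_i(Y\one)_i|p_i|^2\leq p^*Yp\\
&=\min_f\big(\|f\|_\sigma^2+\eps^{-1}\|p-S^Tf\|_2^2\big).
\end{align*}
The choice $f=x$ bounds the minimum by $\operatorname{Re}u^TZ(s)u+\eps\leq2$. Together with \eqref{eq:point}, this proves \eqref{eq:current}.
\end{proof}

\subsection{The Error of a Hub Network}

A \emph{membership matrix} is a matrix $q\geq0$ with rows indexed by $\N$, unit row sums, and no zero column. Its columns are possibly overlapping clusters.

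\begin{definition}[Hub network]\label{def:hub}
Given $q$, keep all resistors and all interface capacitors, and remove the interior capacitors. For each column $a$, add a \emph{hub} node of capacitance $\sum_vc_vq_{va}$, joined to each $v\in\N$ by the conductance $c_vq_{va}W_v/\eta$. Then eliminate $\N$ by Kron reduction. The resulting transfer matrix is denoted by $Z_q$.
\end{definition}

The eliminated nodes carry no capacitance, so this Kron reduction is exact at every frequency. Schur complements of grounded Laplacians are grounded Laplacians \cite{kron}. The result is therefore an RC network on $\I$ and the hubs, with unchanged total capacitance.

Let $\Omega$ consist of the points $(1+\sqrt\eps)^i-1$, $i\geq1$, up to and including the first one that exceeds $2^\ell/\eps$. Then $|\Omega|\lesssim(\ell+t)/\sqrt\eps$.

\begin{thm}[Hub error bound]\label{thm:hub}
Let $\Lambda\geq1$. Suppose that for every $\sigma\in\Omega$ and every $u$, the response $x=X(\sigma)u$ satisfies
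\begin{equation}\label{eq:scatter}
\min_z\sum_{v,a}(W_v+\sigma)c_vq_{va}(x_v-z_a)^2\leq\Lambda\eps .
\end{equation}
Then $\|Z-Z_q\|_\infty\lesssim\eps^{1/3}\,t\,(t+\sqrt\Lambda)$.
\end{thm}
\begin{proof}
We exhibit both models as projections of one \emph{parent} network. Remove each interior capacitor $c_v$. For each $q_{va}>0$, attach to $v$ a leaf $(v,a)$ of capacitance $c_vq_{va}$ through the conductance $c_vq_{va}W_v/\eta$. With a uniform rate at every node, this would be the Yosida approximation of $C^{-1}G$. A potential on the parent is a pair $(f,g)$, and
\begin{align*}
\|(f,g)\|_\omega^2={}&f^*Gf+\eta^{-1}\sum_{v,a}c_vq_{va}W_v|f_v-g_{va}|^2\\
&+\omega\sum_{i\in\I}c_i|f_i|^2+\omega\sum_{v,a}c_vq_{va}|g_{va}|^2 .
\end{align*}
The parent has dc gain $Z(0)$, so Lemma~\ref{lem:gal} applies to it. Its projection onto $\U_0=\{g_{va}=f_v\}$ is the original network, and the two norms agree on $\U_0$. Its projection onto $\U_1=\{g_{va}\text{ independent of }v\}$ has transfer matrix $Z_q$.

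Fix $u$ and write $x(s)=X(s)u$. Let $\xi(s)$ be the parent response and $\xi_0(s)\in\U_0$ the lift of $x(s)$. Define
\begin{align*}
d_0(s)&=\|\xi(s)-\xi_0(s)\|_{|s|},\\
d_1(s)&=\dist_{|s|}(\xi_0(s),\U_1).
\end{align*}
Applying Lemma~\ref{lem:gal}(iii) to both subspaces gives
\begin{equation}\label{eq:two}
|u^T(Z-Z_q)u|\lesssim d_0^2+d_1^2,\qquad\operatorname{Re}s\geq0 .
\end{equation}

\emph{Series resistors.} The residual of $\xi_0(s)$ in the parent equations is the linear functional
\[
(f,g)\mapsto s\sum_{v,a}c_vq_{va}\,x_v(s)\,(f_v-g_{va}).
\]
By Cauchy--Schwarz and \eqref{eq:current}, its norm with respect to $\|\cdot\|_{|s|}$ is at most $2\sqrt\eta\,|s|/\operatorname{Re}s$. Lemma~\ref{lem:gal}(i) then yields
\begin{equation}\label{eq:d0}
d_0(s)^2\lesssim\eta t^2\quad\text{on the ray }\arg s=\theta_0:=\frac\pi2-\frac1t .
\end{equation}

\emph{Real frequencies.} For $\sigma\in\Omega$, take $f=x(\sigma)$ and $g_{va}=z_a$. Then \eqref{eq:scatter} gives $d_1(\sigma)^2\leq\Lambda\eps/\eta=\Lambda\eta^2$. For $0<\sigma\leq\max\Omega$, let $\sigma'\geq\sigma$ be the next grid point. We have
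\[
x(\sigma)-x(\sigma')=(\sigma'-\sigma)(G+\sigma C)^{-1}Cx(\sigma'),
\]
so \eqref{eq:norm} implies
\[
\|x(\sigma)-x(\sigma')\|_\sigma^2\leq\frac{(\sigma'-\sigma)^2}{(1+\sigma)(1+\sigma')}\leq\eps .
\]
Also $\|\cdot\|_\sigma\leq\|\cdot\|_{\sigma'}$. For $\sigma>\max\Omega$ we have $G+\sigma C\succeq G/\eps$, whence $d_1(\sigma)^2\leq u^TZ(\sigma)u\leq\eps$. Thus $d_1(\sigma)\leq2\sqrt\Lambda\,\eta$ for all $\sigma>0$.

\emph{Continuation to the ray.} Fix $\omega>0$, and give the quotient by $\U_1$ the norm induced by $\|\cdot\|_\omega$. The function
\[
F(s)=\frac{\sqrt s}{\sqrt s+\sqrt\omega}\,\big(\xi_0(s)+\U_1\big)
\]
is analytic for $|\arg s|<\pi$. The scalar factor has squared modulus at most $\min(1,|s|/\omega)$, so $\|F(s)\|\leq d_1(s)$. Hence $\|F\|\leq2\sqrt\Lambda\,\eta$ on the positive axis. By Lemma~\ref{lem:gal}(ii), $\|F\|\leq3t$ on the whole sector $0\leq\arg s\leq\pi-1/t$.

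Since $\theta_0$ is at most half the opening of this sector, Hadamard's three-lines theorem in the variable $\log s$ gives $\|F\|^2\leq6t\sqrt\Lambda\,\eta$ on the ray $\theta_0$. At $|s|=\omega$ the scalar factor has modulus at least $1/2$. As $\omega$ is arbitrary, \eqref{eq:two} and \eqref{eq:d0} give
\[
|u^T(Z-Z_q)u|\lesssim\delta:=\eta\,t\,(t+\sqrt\Lambda),\qquad\arg s=\theta_0 .
\]

\emph{The imaginary axis.} By Lemma~\ref{lem:gal}(ii), the function $u^T(Z-Z_q)u$ is bounded by $6$ for $\theta_0\leq\arg s\leq3\pi/4$. The three-lines theorem bounds it on $\arg s=\pi/2$ by a constant times $\delta^{1-\lambda}$, where $0\leq\lambda\leq2/t$. Because $\delta\geq\eps$, we have $\delta^{-\lambda}\leq e^2$. Conjugation and continuity cover the rest of the imaginary axis. Finally, the real and imaginary parts of $Z-Z_q$ are symmetric, so its norm is at most twice the supremum of $|u^T(Z-Z_q)u|$ over $u$.
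\end{proof}

\section{Cluster Selection by Convex Relaxation}\label{sec.select}

Condition \eqref{eq:scatter} asks for small scatter in every input direction. Ordinary $k$-means controls only the sum over directions, which can lose a factor equal to the number of ports. We therefore combine the usual relaxation of the cell-averaging matrix \cite{pengwei,derosa} with a spectral objective and a different rounding.

\subsection{A Lower Bound for All Partitions}

Let $R=\ell r$. Let $\mathcal K$ be the polytope of matrices $K\in\R^{\N\times\N}$ satisfying
\begin{gather*}
K\one=\one,\qquad c_vK_{vw}=c_wK_{wv},\qquad\operatorname{tr}K\leq R,\\
0\leq K_{vw}\leq K_{ww},\qquad K_{vw}=0\ \text{ if }W_v\neq W_w .
\end{gather*}
It is nonempty, since it contains the capacitance-weighted average over each class of equal rate. Define
\[
\E_K(f)=\tfrac12\sum_{v,w}c_vK_{vw}(f_v-f_w)^2 .
\]
With $f^{\sigma,u}_v=\sqrt{W_v+\sigma}\,[X(\sigma)u]_v$, put
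\[
\tau(K)=\max_{\sigma\in\Omega}\max_u\E_K(f^{\sigma,u}).
\]
Each inner maximum is the largest eigenvalue of a $k\times k$ matrix that is linear in $K$. Its coefficients are rational, because $K$ joins only nodes of equal rate. Minimizing $\tau$ over $\mathcal K$ is thus a semidefinite program.

\begin{prop}[Partition certificate]\label{prop:relax}
If $J_r^\star\leq\eps$, then $\min_{\mathcal K}\tau\leq4\ell\eps$.
\end{prop}
\begin{proof}
Let $\pi$ be optimal. Split its interior cells according to the value of $W_v$, obtaining at most $R$ parts. Let $K$ take the capacitance-weighted mean on each part. Then $K\in\mathcal K$.

Fix $\sigma$ and $u$, and let $e$ be the Galerkin state error of $\pi$ at $s=\sigma$. The maximum modulus principle gives $\|Z(\sigma)-Z_\pi(\sigma)\|_2\leq\eps$. Hence $\|S^Te\|_2\leq\eps$, and $\|e\|_\sigma^2\leq\eps$ by Lemma~\ref{lem:gal}(iii). The vector $X(\sigma)u-e$ is constant on each part, and the mean is the best constant approximation. By \eqref{eq:hardy},
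\begin{align*}
\E_K(f^{\sigma,u})&\leq\sum_{v\in\N}(W_v+\sigma)c_ve_v^2\\
&\leq2\ell\big(\|e\|_\sigma^2+\eps^{-1}\|S^Te\|_2^2\big)\leq4\ell\eps .\qedhere
\end{align*}
\end{proof}

\subsection{Rounding and the Algorithm}

The rounding uses only $K$ and the capacitances, and its guarantee holds for all functions at once.

\begin{thm}[Uniform rounding]\label{thm:round}
From a rational $K\in\mathcal K$ one can compute in polynomial time a membership matrix $q$ with $O(R)$ columns, each supported on nodes of a single rate, such that for every $f\in\R^\N$,
\[
\min_z\sum_{v,a}c_vq_{va}(f_v-z_a)^2\lesssim\log(4R)\,\E_K(f).
\]
\end{thm}

We defer the proof to the Appendix. It is related in spirit to partitioning a graph into expanders \cite{expanders}. Overlapping memberships are familiar from the aggregation of Markov chains \cite{pcca}.

\begin{alg}[Interface-preserving hub reduction]\label{alg}\upshape
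\textbf{Input:} an RC network, $r$, and $\eps$.
\begin{enumerate}
\item \textbf{Rates.} Normalize as in \eqref{eq:norm}, and compute the rates $W_v$ and the responses $X(\sigma)$ for $\sigma\in\Omega$.
\item \textbf{Relax.} Find $K\in\mathcal K$ with $\tau(K)\leq\min_{\mathcal K}\tau+\eps$. If $\tau(K)>5\ell\eps$, report $J_r^\star>\eps$ and stop.
\item \textbf{Round.} Compute $q$ by Theorem~\ref{thm:round}.
\end{enumerate}
\textbf{Output:} the hub network of $q$.
\end{alg}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A report in step~2 is correct by Proposition~\ref{prop:relax}. Otherwise, apply Theorem~\ref{thm:round} to $f^{\sigma,u}$. The rate is constant on each cluster, so \eqref{eq:scatter} holds with $\Lambda\lesssim\ell\log(4\ell r)$. Theorem~\ref{thm:hub} gives
\[
\|Z-Z_q\|_\infty\lesssim\eps^{1/3}\,t\,\big(t+\sqrt{\ell\log(4\ell r)}\big).
\]
This implies the stated bound, since $\|Z\|_\infty\geq1/2$. The order is $k+O(\ell r)=O(r\log2\kappa)$.

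Step~1 and the final Kron reduction are rational linear algebra of polynomial size. Step~2 minimizes a convex function over a rational polytope to additive accuracy $\eps$, which takes polynomial time \cite{gls}.
\end{proof}

\begin{remark}
The output is stable, passive, and internally positive, but its graph can be dense. The semidefinite program has $O(n^2)$ variables, and we make no claim about its practical speed.
\end{remark}

\section{Hardness of Partition Projections}\label{sec.hard}

In this section the network has one port $o$, of capacitance $c_o$, and all other capacitances equal one. Let $g$ be the minimum of the energy $f^TGf$ subject to $f_o=1$. Let $g_\pi$ be the same minimum over potentials that are constant on the cells of $\pi$.

\begin{lem}[Reduction to dc]\label{lem:dc}
For every admissible $\pi$,
\[
1-\frac g{g_\pi}\leq J(\pi)\leq\frac{g_\pi-g}{g}+\frac{2n}{c_o}.
\]
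\end{lem}
\begin{proof}
The lower bound is the relative error at $s=0$. Diagonalizing the interior dynamics gives
\[
\frac1{Z(s)}=sc_o+g+\sum_i\frac{\beta_is}{1+\tau_is},\qquad\beta_i,\tau_i\geq0 .
\]
Here $\sum_i\beta_i=\sum_{v\in\N}f_v^2\leq n$, where $0\leq f\leq1$ is the minimizing potential. The same holds for $Z_\pi$, with $g_\pi\geq g$ in place of $g$. At $s=j\omega$, both reciprocals therefore have modulus at least $\max(g,|\omega|c_o)$, and they differ by at most $g_\pi-g+2n|\omega|$. Since $\|Z\|_\infty=1/g$, the upper bound follows.
\end{proof}

\subsection{Graph Contractions}

\begin{thm}[Hardness of contraction]\label{thm:contract}
Fix an integer $A\geq1$ and $\delta\in(0,1)$. For one-port RC networks with $n$ nodes and $\kappa\leq n^{O(A)}$, it is NP-hard to distinguish between the following cases.
\begin{enumerate}
\item[(i)] Some contraction with three cells has $J(\pi)\leq n^{-A}$.
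\item[(ii)] Every contraction with at most $n^{1-\delta}$ cells has $J(\pi)\geq1-n^{-A}$.
\end{enumerate}
\end{thm}
\begin{proof}
Satisfiability is NP-complete even when each clause has only positive or only negative literals \cite{gold}. Take such a formula with $m$ clauses and $p$ variables, and let $N=(m+p+3)^{\lceil1/\delta\rceil}$. Create the port, two auxiliary nodes, one node per variable, and $N$ copies of each clause. Then $n\leq N^{1+\delta}$, so $n^{1-\delta}<N$. Put $\theta=n^{-A-3}$ and $c_o=1/\theta$.

Join each copy of a positive clause to the port by a resistance $\theta$ and to ground by a resistance $1-\theta$. For negative clauses, exchange these two values. Join each variable, by conductances $\theta$, to both auxiliary nodes and to all copies of its clauses. The network is connected and its element values lie in $[\theta,1/\theta]$, so $\kappa\leq n^{O(A)}$. Moreover $mN\leq g\leq mN+n^2\theta$.

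Suppose the formula is satisfiable. Form one cell from an auxiliary node, the true variables, and the copies of positive clauses. Form another from the remaining interior nodes. Both are connected. Giving them the potentials $1-\theta$ and $\theta$ shows $g_\pi\leq mN+n^2\theta$, and (i) follows from Lemma~\ref{lem:dc}.

Suppose the formula is unsatisfiable, and let $\pi$ be a contraction with fewer than $N$ cells. Call a variable true if its minimizing potential is at least $1/2$. Some clause is violated, and one of its copies is not a singleton cell. By connectivity, this copy shares a cell with a variable of the clause. The voltage across its resistance $\theta$ is then at least $1/2$. Hence $g_\pi\geq1/(4\theta)$, and $g/g_\pi\leq4(n+1)\theta\leq n^{-A}$.
\end{proof}

Thus, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time scoring rule gives the greedy contraction scheme of \cite{lz} a bounded approximation ratio, even if it may stop at $n^{1-\delta}$ cells.

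\subsection{Arbitrary Partitions}

Dropping connectivity does not restore an approximation ratio. A group of nodes joined by small resistances can be shifted in potential at little cost, and choosing shifts that let the groups share cells is hard.

\begin{thm}[Square-root barrier]\label{thm:sqrt}
There is an $\alpha>0$ with the following property. For each fixed $\delta\in(0,1/2]$, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds, for every one-port RC network and every $r$, an admissible partition with
\[
|\pi|\leq(1+\alpha)r,\qquad J(\pi)\leq2^n(J_r^\star)^{1/2+\delta}.
\]
\end{thm}
\begin{proof}
For some $\beta>0$, it is NP-hard to decide whether a cubic graph has a vertex cover of size at most $\nu$ or none of size at most $(1+\beta)\nu$ \cite{alimonti}. Let the graph have $p$ vertices and $m$ edges; we may assume $m/3\leq\nu\leq m$. Label its vertices $v$ and edges $e$ by distinct powers of ten, $P_v$ and $D_e$, all at most $T=10^{m+p}$. Consider the sets
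\[
B=\{P_v-D_e:v\in e\}\quad\text{and}\quad\{0,D_e\}\ \text{for each edge }e .
\]
Note that $|B|=2m$.

Let $0<\theta\leq1/(4T)$. For each set, build a chain of total resistance one from the port to ground. Each element $b$ of the set is a node of the chain, placed at resistance $1/2+\theta b$ from ground. Then $n=4m+1$, $g=m+1$, and the dc potential at $b$ is $x_b=1/2+\theta b$. Any potential $f$ with $f_o=1$ has energy
\[
g+(f-x)^TG(f-x).
\]
Put $c_o=\theta^{-2}$, $r=2m+\nu+1\leq8\nu$, and $\alpha=\beta/8$.

\emph{A small cover exists.} For each edge $e$, choose an endpoint $v$ in the cover and shift both nodes of its chain by $\theta(P_v-D_e)$. The interior now takes at most $2m+\nu$ values. Only the end resistors contribute to the excess energy, by at most $8\theta^2T^2$ per chain. Lemma~\ref{lem:dc} gives $J_r^\star\leq10T^2\theta^2$.

\emph{No small cover exists.} Let $|\pi|\leq(1+\alpha)r\leq r+\beta\nu$. We claim that $g_\pi-g\geq\theta/(8n^2T)$. Suppose not, and let $f$ be the minimizing potential. Each resistor between two interior nodes has resistance at most $2T\theta$, so $(f-x)/\theta$ changes by less than $1/(2n)$ across it. The total change over all such resistors is less than $1/2$. In particular, the nodes of $B$ lie in distinct cells.

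Form a multigraph on the interior cells, with the cells meeting $B$ identified to one root. Each edge $e$ joins the two cells of its chain. There are at most $(1+\beta)\nu$ nonroot vertices. Summing potential differences around a cycle, and using integrality, gives
\[
\sum_{e\text{ in the cycle}}\pm D_e=b-b' .
\]
Here $b,b'\in B$ are the nodes at which the cycle meets the root, and the right side is zero if it avoids the root.

Since the labels are distinct powers of ten, this forces $b=P_v-D_e$ and $b'=P_v-D_{e'}$ for one vertex $v$, and the cycle consists of exactly the two edges $e,e'$. The multigraph is therefore a forest, apart from bundles of parallel edges at the root. All edges of a bundle are incident with the vertex $v$ determined by their attachment points. Choosing one vertex for each bundle or single edge gives a cover of size at most $(1+\beta)\nu$, a contradiction.

Hence in this case $1-g/g_\pi\geq\theta/(8n^3T)$. Choose $\theta=2^{-O(n/\delta)}$ so small that
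\[
2^n(10T^2\theta^2)^{1/2+\delta}<\frac{\theta}{8n^3T}.
\]
The instance has polynomial size, and the dc error of the returned partition distinguishes the two cases.
\end{proof}

\begin{remark}
Theorems~\ref{thm:contract} and~\ref{thm:sqrt} concern algorithms that return partition projections, and Theorem~\ref{thm:sqrt} uses exponentially small errors and exponentially large $\kappa$. They do not show that the exponent $1/3$ in Theorem~\ref{thm:main} is optimal.
\end{remark}

\section{Conclusions}\label{sec.conclusion}

If an RC network has an accurate interface-preserving partition, then an accurate RC model of nearly the same order can be found without finding that partition. The cost is a cube root in the error and logarithmic factors in error and order. For partition projections themselves, a bounded approximation ratio is impossible unless $\mathrm{P}=\mathrm{NP}$, and with connected cells even a very weak guarantee is NP-hard.

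It remains open what exponent is best for algorithms that may return any RC network, and whether the factor $\log2\kappa$ in the order can be removed. We also do not know whether partitions with disconnected cells admit a guarantee of the form in Theorem~\ref{thm:main}.

\appendices
\section{Proof of Theorem~\ref{thm:round}}

\begin{proof}
Write $\E=\E_K$ and use the inner product $\sum_vc_vf_vg_v$, for which $K$ is self-adjoint. Connectivity refers to the graph of $K$. For nonempty $D\subseteq\N$, let $\lambda_1(D)\leq\lambda_2(D)$ be the two lowest eigenvalues of the principal submatrix of $I-K$ on $D$, with $\lambda_2=\infty$ if $|D|=1$. Let $\psi\geq0$ be an eigenvector for $\lambda_1(D)$, extended by zero and scaled to have maximum $\psi_v=1$. If $\lambda_1(D)\leq1/2$, then
\begin{equation}\label{eq:mass}
\tfrac14\leq(K\psi)_v^2\leq\sum_wK_{vw}\psi_w^2\leq\sum_wK_{ww}\psi_w^2 .
\end{equation}
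Since $\operatorname{tr}K\leq R$, at most $4R$ disjoint sets can have $\lambda_1\leq1/2$.

\emph{Finding one cluster.} Let $d$ be the least integer with $2^d>4R$, and put $\gamma=1/(4d)$. We claim that every $U$ with $\lambda_1(U)\leq1/4$ contains a connected set $D$ with
\[
\lambda_1(D)\leq\tfrac12,\qquad\lambda_2(D)-\lambda_1(D)\geq\gamma .
\]
Start from $U$, and always pass to a connected component attaining $\lambda_1$. If the current set $D$ has gap less than $\gamma$, take an eigenvector $\phi$ for $\lambda_2(D)$. It is orthogonal to the positive vector $\psi$, so it changes sign. On $\{\phi>0\}$ we have $K\phi^+\geq(1-\lambda_2(D))\phi^+$, and likewise for the negative part. Both sign sets therefore have $\lambda_1\leq\lambda_2(D)<\lambda_1(D)+\gamma$. Recurse on both.

If no set at depth less than $d$ has the required gap, we obtain $2^d>4R$ disjoint sets with $\lambda_1\leq1/4+d\gamma=1/2$. This is impossible, which proves the claim.

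Let $\psi$ belong to such a set $D$, and let $z$ be the mean of $f$ with weights $c_v\psi_v^2$. The entrywise product $\psi(f-z)$ is orthogonal to $\psi$. The spectral gap and the identity \eqref{eq:ground}, applied on $D$ to $A=\operatorname{diag}(c)(I-K)$, give
\begin{equation}\label{eq:poincare}
\gamma\sum_vc_v\psi_v^2(f_v-z)^2\leq\tfrac12\sum_{v,w}c_vK_{vw}\psi_v\psi_w(f_v-f_w)^2 .
\end{equation}

\emph{Collecting clusters.} Given $\psi^{(1)},\psi^{(2)},\ldots$, set $V_v=\sum_a(\psi^{(a)}_v)^2$ and $U=\{v:V_v<1\}$. Initially $U=\N$ and $\lambda_1(U)=0$. While $U$ is nonempty and $\lambda_1(U)\leq1/4$, use the claim to add a vector supported in $U$.

Throughout, $V_v<2$, so $\sum_vK_{vv}V_v\leq2R$. By \eqref{eq:mass}, the process stops after at most $8R$ steps. For $w$ outside the final set $U$, define
\[
q_{wa}=(\psi^{(a)}_w)^2/V_w\leq(\psi^{(a)}_w)^2 .
\]
No column is zero, since each $\psi^{(a)}$ attains the value $1$. Cauchy--Schwarz gives $\sum_a\psi^{(a)}_v\psi^{(a)}_w\leq2$. Summing \eqref{eq:poincare} over $a$ yields
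\begin{equation}\label{eq:core}
\sum_{w\notin U}\sum_ac_wq_{wa}(f_w-z_a)^2\leq\frac2\gamma\,\E(f).
\end{equation}

\emph{Assigning the remaining nodes.} If $U\neq\emptyset$, then $\lambda_1(U)>1/4$. Testing with the indicator of $D\subseteq U$ gives
\[
\sum_{v\in D,\;w\notin D}4c_vK_{vw}\geq\sum_{v\in D}c_v .
\]
By the max-flow min-cut theorem, there is a flow with supply $c_v$ at each $v\in U$, sinks outside $U$, and edge capacities $4c_vK_{vw}$. Take it acyclic, with no flow leaving a sink.

Release mass $c_v$ at each $v\in U$. At every node of $U$, let the mass choose an outgoing edge with probability proportional to the flow. The mass crossing each edge then equals the flow on it. For $v\in U$, define row $v$ of $q$ as the expected row of the sink reached from $v$.

At most $4c_v$ passes through $v\in U$, and $c_v$ of it starts there. By induction on $i$, the fraction of the mass at $v$ that has already crossed at least $i$ edges is at most $(3/4)^i$. The same is true on each outgoing edge. If $\Delta_i$ is the increment of $f$ on the $i$th edge of a route, then
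\[
\Big(\sum_i\Delta_i\Big)^2\leq2\sum_ii^2\Delta_i^2 .
\]
On each edge the mean of $i^2$ is bounded by an absolute constant. The capacities therefore imply
\[
\sum_{v\in U}c_v\,\mathbb E_v(f_v-f_{\rm sink})^2\lesssim\E(f).
\]
At most $4c_w$ ends at a sink $w$. Combining this with \eqref{eq:core} and
\[
(f_v-z_a)^2\leq2(f_v-f_w)^2+2(f_w-z_a)^2
\]
bounds the total scatter by a constant times $\E(f)/\gamma$, as required. Each cluster lies in one component of $K$, so it has a single rate.

\emph{Complexity.} The construction uses $O(R^2)$ eigenproblems and one maximum flow. Eigenvalue comparisons and eigenvector signs for rational matrices are computable exactly in polynomial time by arithmetic with real algebraic numbers \cite{bpr}. To keep $q$ rational, replace each $\psi$ by a rational vector between $\psi/2$ and $\psi$. This weakens \eqref{eq:mass} and \eqref{eq:poincare} by at most a factor of four, and any zero column that results is discarded.
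\end{proof}

\end{document}
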